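# Pairwise Sequential Randomization and Its Assignment Distribution

Claude

*Autonomous unpublished manuscript*

> *SUMMARY:* Design-based inference rests on the distribution from which the treatment assignment is drawn. For rerandomization this distribution is explicit. For pairwise sequential randomization (PSR) it is an average over all $n!$ orderings of the units. We determine it asymptotically, for $p$ normal covariates and the Mahalanobis distance based on the sample covariance matrix. Although PSR tilts every pair, its Kullback–Leibler divergence from complete randomization is only $(p/2)\log n+O(1)$. Up to the bounded term, no equally balanced design has a smaller divergence. We also find the limiting likelihood ratio. It shows that, given the covariates, PSR is mutually contiguous with a rerandomization whose acceptance probability is of order $n^{-p/2}$. The total variation distance between the two designs converges to a positive constant of exact order $p^{-1/2}$. For one covariate the constant is about $0.0112$, whatever the bias of the coin. Replacing pairs by blocks of size $b$ makes it of order $b^{-2}p^{-1/2}$. Consequently, coverage probabilities and test levels carry over between the two designs within this constant, uniformly over all potential outcomes.

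## 1 Introduction

A randomized experiment is analyzed through the distribution of its treatment assignment. Balancing covariates changes this distribution, and it has been understood since Efron (1971) that balance is paid for with randomness. Krieger et al. (2019) and Harshaw et al. (2024) give recent accounts of this trade-off.

In causal inference, the rerandomization (RR) of Morgan and Rubin (2012) repeats complete randomization (CR) until the Mahalanobis distance $M$ between the treatment groups is small. The resulting assignment is uniform on the acceptable set, which is the basis of the design-based theory of Li et al. (2018) and Wang and Li (2022). The drawback of RR is its cost, and faster search methods have been developed by Zhu and Liu (2023) and Lu et al. (2026).

Qin et al. (2016) proposed pairwise sequential randomization (PSR) as an alternative. It puts the units in random order and assigns them two at a time with a biased coin, reaching $M=O_P(1/n)$ in one pass. They compare PSR with RR by computing the acceptance probability at which the two have the same average imbalance. Later work on PSR and related procedures gives limit laws for test statistics and for the imbalance of additional covariates, averaged over the sampling of the units (Ma et al., 2020, 2024; Zhang, 2026; Tao and Zhang, 2026). These results concern particular statistics. To our knowledge, the distribution of the whole assignment vector given the covariates has not been determined.

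In this article, we ask whether PSR, which matches rerandomization in balance, also matches it in distribution. For a fixed ordering it does not, since PSR then reaches an exponentially small fraction of the assignments. The question is how much of this restriction the random ordering erases.

The closest results in probability concern shuffled samples. De Bernardini et al. (2018) bound the total variation distance between the unordered states of a Markov chain and an i.i.d. sample, for compact state spaces and Hölder transition densities close to the invariant law. Han and Niles-Weed (2024) compare shuffled independent variables with an i.i.d. sample. The conclusion in both cases is closeness to independence, which fails here. The increments of PSR have a sum that stays bounded, so even after shuffling they are asymptotically singular to an i.i.d. sample. We have to measure this singularity up to a bounded error and then identify what is left.

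Our findings are: (i) PSR has the largest entropy that its balance allows, up to an additive constant; (ii) its likelihood ratio factors into an acceptance function of $M$ and a Gaussian factor in the odd moments of order three and higher; and (iii) its limiting total variation distance from the matching rerandomization is never zero, but has exact order $p^{-1/2}$.

Section 2 describes the procedure and its entropy. Section 3 compares it with rerandomization, and Section 4 gives numerical values. We conclude in Section 5 and give all proofs in Section 6.

## 2 Pairwise Sequential Randomization

### 2.1 The Procedure

Let the covariates $X=(x_1,\dots,x_n)$ be i.i.d. normal in $\mathbb R^p$ with any mean and any nonsingular covariance matrix. Let $\widehat\Sigma$ be the sample covariance matrix, and let $Z$ be the matrix with rows $z_i=\widehat\Sigma^{-1/2}(x_i-\bar x)$. An assignment is a vector $t\in\{-1,1\}^n$ with $\sum_i t_i=0$. Under CR it is uniform.

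Fix an even block size $b$ and a probability $q\in(1/2,1)$, and write $\delta=2q-1$ and $n=bm$. Throughout, $n\to\infty$ with $p,q,b$ fixed. Define
$$y(t)=b^{-1/2}\sum_{i=1}^n t_iz_i,\qquad M(t)=|y(t)|^2/m ,$$
so that $M$ is the usual Mahalanobis distance. The procedure is as follows.

1. Put the units in uniformly random order and cut the list into $m$ blocks of size $b$. Set $y_0=0$.
2. In block $k$, give one treatment to the first half and the other to the second half. The two ways of doing so give opposite values of $d_k=b^{-1/2}\sum_{i\in\text{block }k}t_iz_i$.
3. With probability $q$, choose the way that makes $|y_{k-1}+d_k|$ smaller, and break ties with a fair coin. Set $y_k=y_{k-1}+d_k$.

The case $b=2$ is the procedure of Qin et al. (2016). We allow other block sizes to show what the pairing contributes, and call the procedure PSR for every $b$.

### 2.2 Randomness of the Procedure

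For a design $Q(t\mid X)$, let
$$\mathrm{KL}(Q)=\mathbb E\sum_t Q(t\mid X)\log\Big\{\tbinom{n}{n/2}Q(t\mid X)\Big\}$$
be its expected loss of entropy relative to CR. If Step 1 used a fixed ordering, only $2^m$ assignments could occur, and the loss would be linear in $n$.

**Theorem 2.1.** *Under PSR, $\mathbb EM=O(1/n)$ and*
$$\mathrm{KL}(\mathrm{PSR})=\frac p2\log n+O(1).$$
*Every design $Q$ with $\mathbb EM=O(1/n)$ has $\mathrm{KL}(Q)\ge \frac p2\log n-O(1)$.*

Thus the random ordering erases the cost of the biased coins, apart from the logarithmic part that balance itself requires.

## 3 Comparison with Rerandomization

### 3.1 Framework

For a bounded probability density $g$ on $\mathbb R^p$, let $\mathrm{RR}_g$ be the design that draws $t$ from CR and accepts it with probability $g(y(t))/\sup g$. Morgan and Rubin's rule with threshold $c/n$ is the case where $g$ is uniform on a ball.

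Let $\gamma=N(0,I_p)$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\gamma)$. Put
$$s_y(d)=-\delta\,\mathrm{sgn}(y^Td),\qquad w_y=1+s_y .$$
Consider the Markov chain $y_k=y_{k-1}+d_k$ in which $d_k$ has density $w_{y_{k-1}}$ with respect to $\gamma$. We write $\mathbb E_y$ for expectation when $y_0=y$. The chain has a positive, bounded, rotation invariant stationary density $\mu$ (Lemma 6.1). Hence $\mathrm{RR}_\mu$ is a rerandomization that uses only the Mahalanobis distance. Define
$$a_y=\sum_{j\ge0}\mathbb E_y\,s_{y_j},\qquad K(d,d')=\int w_y(d)\,a_{y+d}(d')\,\mu(y)\,dy,\qquad R(d,d')=K(d,d')+K(d',d).$$
We regard $R$ as an integral operator on the centered functions in $L^2(\gamma)$. Then $V=I+R$ is the long-run covariance operator of the increments.

Let $H_\alpha$ be the orthonormal Hermite polynomials, and let $\mathcal H$ be the closed span of those with odd degree $|\alpha|\ge3$. On $\mathcal H$, define
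$$DH_\alpha=b^{1-|\alpha|}H_\alpha,\qquad \Gamma=I+D^{1/2}RD^{1/2}.$$
For the same indices, the higher-order imbalances of an assignment are
$$\zeta_\alpha(t)=n^{-1/2}\sum_{i=1}^n t_iH_\alpha(z_i).$$
Let $\xi=(\xi_\alpha)$ be i.i.d. standard normal. By Lemma 6.2, the law $N(0,\Gamma)$ has a positive density $\Lambda$ with respect to the law of $\xi$. Set
$$\tau=\tfrac12\,\mathbb E|\Lambda(\xi)-1|=d_{TV}\{N(0,\Gamma),N(0,I)\}.$$
Finally, let $c_m=(2\pi m)^{p/2}$, and let $L(t)=\binom n{n/2}\mathrm{PSR}(t\mid X)$ be the likelihood ratio of PSR to CR.

### 3.2 Theoretical Properties

**Theorem 3.1.** *Let $g$ be bounded and integrable, and let $\lambda$ be a bounded continuous function of finitely many coordinates. Then, in probability,*
$$\mathbb E_{\mathrm{CR}}\Big[\,\big|L-c_m\,g(y)\lambda(\zeta)\big|\;\Big|\,X\Big]\longrightarrow\int\mathbb E\big|\mu(y)\Lambda(\xi)-g(y)\lambda(\xi)\big|\,dy .$$

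Taking $g=\mu$ and $\lambda$ close to $\Lambda$ makes the limit arbitrarily small. In this sense,
$$L(t)\approx(2\pi m)^{p/2}\,\mu(y(t))\,\Lambda(\zeta(t)).$$
The first two factors are a rerandomization. The last factor is the only other trace of the algorithm that survives the random ordering.

**Corollary 3.2.** *For every bounded probability density $g$, the acceptance probability of $\mathrm{RR}_g$ given $X$ is $\{1+o_P(1)\}/(c_m\sup g)$. Moreover, in probability,*
$$d_{TV}\{\mathrm{PSR}(\cdot\mid X),\mathrm{RR}_g(\cdot\mid X)\}\longrightarrow\frac12\int\mathbb E|\mu(y)\Lambda(\xi)-g(y)|\,dy\;\ge\;\tau,$$
*with equality for $g=\mu$. The designs PSR and $\mathrm{RR}_\mu$ are mutually contiguous: for any sets $\mathcal A_n(X)$ of assignments, $\mathrm{PSR}(\mathcal A_n\mid X)\to0$ in probability if and only if $\mathrm{RR}_\mu(\mathcal A_n\mid X)\to0$ in probability.*

Note that $\mathrm{RR}_\mu$ needs on the order of $n^{p/2}$ draws, whereas PSR needs one pass. The next theorem shows how close the two outputs are.

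**Theorem 3.3.** *There is a constant $C_q$, depending only on $q$, such that for all $p$ and $b$,*
$$\frac{1}{600\,b^2\sqrt p}\le\tau\le\frac{C_q}{b^2\sqrt p}.$$
*For $p=1$ and every $q$, $\ \tau=d_{TV}\{N(0,1),\,N(0,\,b\arcsin(1/b))\}$.*

The lower bound does not depend on $q$, so weakening the coin does not turn PSR into a rerandomization. Adding covariates or enlarging the blocks does, in the limit.

### 3.3 Treatment Effect Estimation

Suppose that the potential outcomes are fixed before Step 1. They may depend on $X$ in any way. Consider any analysis that uses only $X$, the assignment and the observed outcomes. The event that it rejects a hypothesis, or that its interval covers the treatment effect, is a set of assignments. Corollary 3.2 therefore gives the following.

**Corollary 3.4.** *Given $X$, the rejection or coverage probability of any such analysis differs between PSR and $\mathrm{RR}_\mu$ by at most $\tau+o_P(1)$. The remainder is uniform over all analyses and all potential outcomes. An estimator that is consistent under one design is consistent under the other.*

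No outcome model or moment condition is needed. For example, a randomization test calibrated under either design exceeds its nominal level under the other by at most $\tau+o_P(1)$.

## 4 Numerical Illustration

For $p=1$, the operator $\Gamma-I$ has rank one, and the only eigenvalue of $\Gamma$ different from 1 is $b\arcsin(1/b)$. Table 1 evaluates the closed form in Theorem 3.3. For the original pairwise procedure, the eigenvalue is $\pi/3$, and the limiting distance from rerandomization is about one percent.

| Block size $b$ | 2 | 4 | 6 | 10 |
|---|---|---|---|---|
| $b\arcsin(1/b)$ | 1.0472 | 1.0107 | 1.0047 | 1.0017 |
| $\tau$ | 0.0112 | 0.0026 | 0.0011 | 0.0004 |

*Table 1: Limiting distance between PSR and $\mathrm{RR}_\mu$ for one covariate and any $q$.*

## 5 Discussion

We have shown that PSR is a rerandomization up to a small and explicit perturbation. The random ordering is what makes this true, so the results apply to analyses that do not use the ordering.

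Several questions remain. We let $n\to\infty$ with $p$ fixed and give no rate, so Theorem 3.3 does not cover $p$ growing with $n$. The bounded term in Theorem 2.1 is not identified. We assume normal covariates, as in the main theorem on balance of Qin et al. (2016), and we do not treat their clinical trial version, in which the covariance matrix is updated sequentially.

## 6 APPENDIX

The proof has two main steps. Lemma 6.3 bounds the entropy of the shuffled increments, which gives uniform integrability of the likelihood ratio once its singular factor is removed. Lemma 6.5 shows that averaging over the blocks removes all terms of high degree, so that a central limit theorem identifies the likelihood ratio in $L^1$. Constants $C,c$ may depend on $p,q,b$, except in the proof of Theorem 3.3. We write $\hat y=y/|y|$.

### 6.1 Preliminaries

*The likelihood ratio.* The rows of $Z$ are exchangeable, so an average over $X$ and a CR assignment can be computed at one fixed $t$. Fix $t$ and an ordered division into blocks, each with its first half treated. This defines $d=(d_1,\dots,d_m)$, with $y=\sum_k d_k$. Let $\mathcal E$ denote averaging over all permutations of the units within the two treatment groups.

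Exactly $2^m\{(n/2)!\}^2$ orderings can produce $t$. Each does so with probability $\prod_k\{w_{y_{k-1}}(d_k)/2\}$, computed from its own blocks. Hence
$$L=\mathcal E\,\ell(d),\qquad \ell(d)=\frac1{m!}\sum_{\sigma}\prod_{k=1}^m w_{d_{\sigma(1)}+\dots+d_{\sigma(k-1)}}(d_{\sigma(k)}).\tag{1}$$
Here $\ell$ is the density, with respect to $\gamma^m$, of the shuffled increments of the chain started at 0.

Put $u=(d_k-y/m)_{k\le m}$. Under $\gamma^m$, the vector $y\sim N(0,mI)$ is independent of $u$, whose law we call $\gamma_0$. Let $\mu_m$ be the density of $y_m$ for the chain started at 0. Then
$$\ell=r(y)\,\ell_y(u),\qquad r(y)=c_m\,\mu_m(y)\,e^{|y|^2/2m},\tag{2}$$
where $\ell_y$ is a probability density with respect to $\gamma_0$, symmetric in $u_1,\dots,u_m$.

*The law of $Z$.* By rotation invariance, $Z$ is a standard Gaussian matrix with columns in $\mathbf 1^\perp$, conditioned on $Z^TZ=(n-1)I$. Given $y$, the matrix $\widetilde Z$ of data centered within groups is standard Gaussian with columns in $\{\mathbf 1,t\}^\perp$, conditioned on
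$$\widetilde Z^T\widetilde Z=(n-1)I-yy^T/m.\tag{3}$$

Let $W_\nu$ be the standard Wishart density with $\nu$ degrees of freedom. If a $\nu\times p$ Gaussian matrix is conditioned to have Gram matrix $S$, any $k$ orthonormal coordinates $v\in\mathbb R^{k\times p}$ have density $W_{\nu-k}(S-v^Tv)/W_\nu(S)$ relative to the Gaussian law; compare Diaconis et al. (1992). By Stirling's formula, $\sup W_\nu$ and $W_\nu(S)$ both have order $\nu^{-p(p+1)/4}$ when $|S-\nu I|\le\sqrt\nu$. For large $n$ this gives three facts.

* (F1) The density $\rho$ of $d$ with respect to $\gamma^m$ is a symmetric function with $\rho\le C$.
* (F2) Given $y$ in a bounded set, the density of $u$ with respect to $\gamma_0$ is at most $C$, where $C$ does not depend on the set.
* (F3) The density of one or two orthonormal coordinates of $Z$, relative to the Gaussian law, is bounded and tends to 1 uniformly on compact sets.

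### 6.2 The Markov Chain

Call a function *tame* if, for every $\theta>0$, it is bounded by $C_\theta e^{\theta x}$, where $x$ is the sum of the norms of its arguments. In Sections 6.2 and 6.3, an $O(\cdot)$ term for the chain started at $y$ hides such a factor in $y$ and in any parameters. Here $\theta$ is arbitrarily small, and $\kappa<1$ may depend on $\theta$. "Centered" refers to $\gamma$.

**Lemma 6.1.**

*(a) The chain has a positive, bounded, rotation invariant stationary density $\mu$. For small $\theta$ and $|F|\le e^{\theta|\cdot|}$, we have $\mathbb E_yF(y_k)-\int F\mu=O(\kappa^k)$. The functions $a_y(d')$ and $R(d,d')$ are tame and odd in $d'$.*

*(b) Let $F(d_{i_1},\dots,d_{i_h})$ be tame and centered in each of $j$ of its arguments. Let the corresponding $j$ indices range over $\{1,\dots,N\}$, with the others fixed. Then the sum of $|\mathbb E_yF|$ is $O(N^{\lfloor j/2\rfloor})$.*

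*(c) For tame functions centered in each argument,*
$$\sum_{i\le N}\mathbb E_yF(d_i)=\langle a_y,F\rangle+O(\kappa^N),$$
$$\sum_{i,j\le N}\mathbb E_yF(d_i,d_j)=N\Big\{\int F(d,d)\,\mathrm d\gamma+\iint FR\,\mathrm d\gamma\,\mathrm d\gamma\Big\}+O(1).$$

*Proof.* (a) The component $d_\parallel=\hat y^Td$ has mean $-\delta_0$, where $\delta_0=\delta\sqrt{2/\pi}$. As $|y|\to\infty$, the ratio $\mathbb E_ye^{\theta|y_1|}/e^{\theta|y|}$ tends to $\mathbb Ee^{\theta d_\parallel}$, which is less than 1 for small $\theta$. The transition density lies between $1-\delta$ and $2$ times a Gaussian density. Thus the chain is irreducible and aperiodic, and compact sets are small. Theorem 15.0.1 of Meyn and Tweedie (2009) gives the geometric bound. Uniqueness gives rotation invariance, and the bounds on the transition density give positivity and boundedness.

By symmetry, $\int s_y(d)\mu(y)\,dy=0$. So a stationary increment has law $\gamma$, and the series for $a_y$ converges to a tame function. The remaining claims follow from $s_y(-d)=-s_y(d)$ and $K(-d,-d')=K(d,d')$.

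(b) Every increment has conditional density at most 2 with respect to $\gamma$. By (a), we may cut at a gap of length $g$ between consecutive indices, counting 0 as an index, and replace the later increments by an independent stationary copy. This changes the expectation by $O(\kappa^g)$.

Let $g$ be the largest distance from a free index to its nearest other index. Cutting on both sides of that index shows that $\mathbb E_yF=O(\kappa^g)$. There are $O\{N^{\lfloor j/2\rfloor}(g+1)^j\}$ tuples with this value of $g$, because each cluster of indices without a fixed member contains at least two free ones. Now sum over $g$.

(c) The density of $d_{i+1}$ is $1+\mathbb E_ys_{y_i}$, which gives the first formula. For $i<j$, the difference between $\mathbb E_yF(d_i,d_j)$ and its stationary value is both $O(\kappa^i)$ and $O(\kappa^{j-i})$. It is therefore summable over $i<j$. The stationary values decay geometrically in $j-i$, and their sum over $j>i$ is $\iint FK$. The terms with $i>j$ and $i=j$ are treated in the same way. ∎

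The next lemma uses the Poisson equation, as do Ma et al. (2024). For centered $f\in L^2(\gamma)$, put
$$\Delta_f(y,d)=f(d)+\langle a_{y+d}-a_y,f\rangle .$$
We write $\mathbb E_\mu$ for expectation over a stationary pair $(y,d)=(y_0,d_1)$.

**Lemma 6.2.** *We have $\mathbb E_y\Delta_f(y,d_1)=0$ and $\mathbb E_\mu\Delta_f^2=\langle f,Vf\rangle$. The operator $R$ is Hilbert–Schmidt and annihilates even functions. The kernel of $V$ consists exactly of the linear functions, and $V\ge c>0$ on their orthogonal complement. On $\mathcal H$, both $N(0,V)$ and $N(0,\Gamma)$ are equivalent to $N(0,I)$.*

*Proof.* The first claim follows from $\mathbb E_ya_{y_1}=a_y-s_y$. Squaring $\Delta_f+\langle a_y,f\rangle=f(d)+\langle a_{y+d},f\rangle$ and using stationarity gives the second. The claims about $R$ follow from Lemma 6.1(a).

If $f$ is linear, then $\langle a_y,f\rangle=\lim_k\mathbb E_yf(y_k-y)=-f(y)$. Hence $\Delta_f=0$ and $Vf=0$. Conversely, suppose that $Vf=0$. Then $A(y)=\langle a_y,f\rangle$ satisfies $A(y+d)-A(y)=-f(d)$ almost everywhere. Any mollification of $A$ then has constant gradient, so $f$ is linear.

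The lower bound on $V$ follows because $R$ is compact. Also $\Gamma=D^{1/2}VD^{1/2}+I-D\ge3/4$. The Feldman–Hájek theorem gives the last claim. ∎

### 6.3 Entropy of the Shuffled Increments

**Lemma 6.3.** *For the chain started at 0, $\ \mathbb E_0\log\ell\le\frac p2\log m+C$. Consequently,*
$$\int\Big(\int\ell_y\log\ell_y\,\mathrm d\gamma_0\Big)\mu_m(y)\,dy\le C.\tag{4}$$

*Proof.* We guess the order of the increments from their unordered set, one at a time, and apply Jensen's inequality. This is in the spirit of the entropy proof of Brégman's theorem by Radhakrishnan (1997). The guess has to be accurate to second order.

**Part I: the guess.** Let $R_d=R(d,\cdot)$, and let $V^+$ be the pseudoinverse of $V$. Define
$$v_{y,d}=a_{y+d}-a_y-R_d+Vs_y,\qquad \phi_{y,d}(d')=v_{y,d}(d')-\langle R_{d'},V^+v_{y,d}\rangle .$$
For linear $f$, we have $\langle v_{y,d},f\rangle=-f(d)-Rf(d)=0$. So $\phi_{y,d}$ is a version of $V^+v_{y,d}$, and $V\phi_{y,d}=v_{y,d}$. The function $\phi$ is tame and odd in $d'$. Also, $v_{y,d}$ is $a_{y+d}-R_d$ minus its mean under $w_y\gamma$. Hence $w_y(d)\phi_{y,d}(d')$ is centered in both $d$ and $d'$.

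Suppose that the current state is $y$ and the unused vectors are $d_1,\dots,d_N$. Put
$$\psi_i=\frac1N\sum_{j\le N}\phi_{y,d_i}(d_j),\qquad\chi(x)=\max(1+x,1/2),$$
and select $d_i$ next with probability proportional to $w_y(d_i)\chi(\psi_i)$. This defines a distribution on the orderings of any $m$ vectors. Let $\omega(d)$ be $m!$ times the probability of the listed order.

Since $\omega$ averages to 1 over permutations, $\int\ell\omega\,\mathrm d\gamma^m=1$. Jensen's inequality gives $\mathbb E_0\log\{\ell\omega/\prod_kw_{y_{k-1}}(d_k)\}\le0$. That is,
$$\mathbb E_0\log\ell\le\sum_{k=1}^m\mathbb E_0J_{m-k+1}(y_{k-1}),\tag{5}$$
where
$$J_N(y)=\mathbb E_y\Big[\log\Big\{\frac1N\sum_{i\le N}w_y(d_i)\chi(\psi_i)\Big\}-\log\chi(\psi_1)\Big].$$

**Part II: expansion.** Let $U_1=N^{-1}\sum_is_y(d_i)$ and $U_2=N^{-1}\sum_iw_y(d_i)\psi_i$. By Lemma 6.1(b),
$$\mathbb E_y\psi_i^4=O(N^{-2}),\qquad\mathbb E_yU_1^4=O(N^{-2}),\qquad\mathbb E_yU_2^4=O(N^{-4}),$$
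uniformly in $i$. The average inside the logarithm is at least $(1-\delta)/2$. It equals $1+U_1+U_2$ up to an error of at most $CN^{-1}\sum_i|\psi_i|^3$. Taylor's formula therefore gives
$$J_N(y)=\mathbb E_y\big[U_1+U_2-\tfrac12U_1^2-\psi_1+\tfrac12\psi_1^2\big]+O(N^{-3/2}).$$
Write $d=d_1$ and $\phi=\phi_{y,d}$. We apply Lemma 6.1(c), conditionally on $d_1$ for the terms in $\psi_1$. Up to errors $O(1/N)$,
$$N\mathbb E_yU_1=\langle a_y,s_y\rangle,\qquad N\mathbb E_yU_1^2=\langle s_y,Vs_y\rangle,\qquad N\mathbb E_y\psi_1^2=\mathbb E_y\langle\phi,V\phi\rangle,$$
$$N\mathbb E_yU_2=\mathbb E_y\{\phi(d)+\langle R_d,\phi\rangle\},\qquad N\mathbb E_y\psi_1=\mathbb E_y\{\phi(d)+\langle a_{y+d},\phi\rangle\}.$$
The terms $\phi(d)$ cancel, and $\mathbb E_y\langle a_{y+d}-R_d,\phi\rangle=\mathbb E_y\langle v_{y,d},\phi\rangle$. Hence $J_N(y)=e(y)/N+O(N^{-3/2})$, with the tame function
$$e(y)=\langle a_y,s_y\rangle-\tfrac12\langle s_y,Vs_y\rangle-\tfrac12\mathbb E_y\langle v_{y,d},V^+v_{y,d}\rangle .$$

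**Part III: the coefficient.** We show that $\int e\mu=p/2$. Expand the three terms in an orthonormal eigenbasis of $V$; each series converges absolutely. For a unit eigenfunction $f$ with eigenvalue $\beta$, put
$$I_1=\mathbb E_\mu\langle a_y,f\rangle\langle s_y,f\rangle,\qquad I_2=\mathbb E_\mu\langle s_y,f\rangle^2,\qquad f_y(d)=f(d)-\langle s_y,f\rangle .$$
Then $\langle v_{y,d},f\rangle=\Delta_f-\beta f_y(d)$. Since $\langle f,Kf\rangle=(\beta-1)/2$, we have
$$\mathbb E_\mu\Delta_f^2=\beta,\qquad\mathbb E_\mu\Delta_ff_y=\frac{1+\beta}2-I_1,\qquad\mathbb E_\mu f_y^2=1-I_2 .$$
It follows that $\mathbb E_\mu\langle v_{y,d},f\rangle^2=2\beta I_1-\beta^2I_2$. If $\beta>0$, the contribution of $f$ to $\int e\mu$ is
$$I_1-\frac{\beta I_2}2-\frac{2\beta I_1-\beta^2I_2}{2\beta}=0 .$$
If $\beta=0$, then $\Delta_f=0$, so the contribution is $I_1=1/2$. The kernel of $V$ has dimension $p$, which proves the claim.

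Now $\mathbb E_0e(y_{k-1})=p/2+O(\kappa^k)$, and (5) gives the first assertion. The second moment of $\mu_m$ is bounded, so its differential entropy is bounded above. Thus $\mathbb E_0\log r(y_m)\ge\frac p2\log m-C$, and (4) follows from (2). ∎

**Proof of Theorem 2.1.** By (1) and (F1), $\mathbb E_{\mathrm{PSR}}|y|^2=\mathbb E_0[\rho|y_m|^2]\le C$. By convexity,
$$\mathrm{KL}(\mathrm{PSR})=\mathbb E[L\log L]\le\mathbb E[\ell\log\ell]=\mathbb E_0[\rho\log r]+\mathbb E_0[\rho\log\ell_y].$$
Here $\mathbb E_0\rho=\mathbb EL=1$ and $\log r\le\frac p2\log m+C+|y|^2/2m$. Since $x\log x\ge-1/e$, the bound (4) gives $\mathbb E_0(\log\ell_y)_+\le C$. This proves the upper bound.

For any design $Q$, Gibbs' variational inequality and Jensen's inequality give
$$\mathrm{KL}(Q)\ge-\mathbb E_Q|y|^2-\log\mathbb E_{\mathrm{CR}}e^{-|y|^2}.$$
By (F3), the last expectation is at most $C/c_m$. This proves the lower bound. ∎

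### 6.4 Averaging over Assignments and Blocks

For $|\alpha|\ge2$, put $\eta_\alpha=m^{-1/2}\sum_kH_\alpha(u_k)$. For a function $\lambda$ of the coordinates indexed by $\mathcal H$, define
$$\mathsf T\lambda(\zeta)=\mathbb E\lambda\{D^{1/2}\zeta+(I-D)^{1/2}\xi\}.$$

**Lemma 6.4.**

*(a) Let $\Phi(y,\zeta)$ be measurable in $y$ and continuous in finitely many coordinates of $\zeta$, on which alone it depends. Suppose that $|\Phi|$ is at most a bounded integrable function of $y$. Then $c_m\mathbb E_{\mathrm{CR}}[\Phi(y,\zeta)\mid X]\to\int\mathbb E\Phi(y,\xi)\,dy$ in probability.*

*(b) Let $\lambda$ be a bounded continuous function of finitely many coordinates indexed by $\mathcal H$. Then $\mathbb E[\,|\mathcal E\lambda(\eta)-\mathsf T\lambda(\zeta)|\mid y]\to0$, uniformly for bounded $y$.*

*Proof.* Both parts use two independent replicas, as in Hoeffding (1952). Condition on a bounded value of $y(t)$, or on bounded values of $y(t)$ and $y(t')$ with $|t^Tt'|\le n/2$. Then $Z$ can be realized by projecting and rescaling i.i.d. standard normal vectors $z_i^0$:
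$$z_i=Bz_i^0+h_0+h_1t_i+h_2t_i',\qquad B-I,\ h_0,\ h_1,\ h_2=O_P(n^{-1/2}).$$
In the first case, $u_k=B(d_k^0-\bar d^0)$. For odd $|\alpha|\ge3$, both $\nabla H_\alpha(z)$ and $z\nabla H_\alpha(z)^T$ are centered. By Taylor's formula, $\zeta_\alpha$ and $\eta_\alpha$ therefore differ by $o_P(1)$ from the corresponding sums of the $z_i^0$ and $d_k^0$. We may use the i.i.d. vectors to compute limit laws.

(a) By (F3), dominated convergence and the central limit theorem, the mean converges to the stated limit. For the second moment, take independent CR assignments $t,t'$. The event $|t^Tt'|>n/2$ has exponentially small probability and contributes $o(1)$. Outside it, (F3) shows that $c_m^2$ times the joint density of $(y(t),y(t'))$ is bounded.

We have $t^Tt'/n\to0$ in probability. When this ratio tends to 0, the rescaled density tends to 1, and $\zeta(t),\zeta(t')$ converge conditionally to independent copies of $\xi$. So the second moment converges to the square of the limit.

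(b) Let $\eta,\eta'$ come from two independent random divisions into blocks. For i.i.d. data,
$$\mathbb E[H_\alpha(d_k^0)\mid z_i^0]=b^{-|\alpha|/2}t_iH_\alpha(z_i^0)\qquad\text{for $i$ in block $k$}.$$
Thus $\eta-D^{1/2}\zeta$ has covariance $I-D$ and is uncorrelated with $\zeta$. The residual terms of two blocks are uncorrelated unless the blocks share at least two units. The expected number of such pairs of blocks is $O(1)$.

The summands have bounded moments and a dependency graph of bounded degree. By the central limit theorem for such sums (Janson, 1988), $\zeta$, $\eta-D^{1/2}\zeta$ and $\eta'-D^{1/2}\zeta$ converge to independent normal vectors. Hence
$$\mathbb E\big[\{\mathcal E\lambda(\eta)-\mathsf T\lambda(\zeta)\}^2\mid y\big]=\mathbb E\big[\{\lambda(\eta)-\mathsf T\lambda(\zeta)\}\{\lambda(\eta')-\mathsf T\lambda(\zeta)\}\mid y\big]\to0 .\qquad∎$$

Let $\mathcal E'$ average over the subgroup that permutes the units in each of the $b$ positions separately across blocks. Then $\mathcal E=\mathcal E\mathcal E'$. Let $\mathbb E_G$ and $\|\cdot\|_G$ denote expectation and the $L^2$ norm when $\widetilde Z$ is Gaussian, without the condition (3). Under this law, $u\sim\gamma_0$.

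**Lemma 6.5.** *Let $h=h(u)\in L^2(\gamma_0)$.*

*(a) There is $c>0$ such that, for each $k_0$ and all large $m$, $\ \|\mathcal E'h\|_G\le e^{-ck_0}\|h\|_G$ whenever $h$ is orthogonal to all polynomials of degree at most $k_0$.*

*(b) There is an integrable function $\Psi$ on the symmetric $p\times p$ matrices such that, for bounded $y$ and large $m$,*
$$\mathbb E[(\mathcal Eh)^2\mid y]\le C\int\min\{\|\mathcal E'h\|_G^2,\ \|h\|_G^2\Psi(\theta)\}\,d\theta .$$

*Proof.* Let $u'$ be obtained from $u$ by a random element of the subgroup, with permutation matrices $\Pi_1,\dots,\Pi_b$. Given these matrices, $u$ and $u'$ are jointly Gaussian. Their cross-covariance is $W=b^{-1}\sum_j\Pi_j$, acting on $\mathbf 1^\perp\subset\mathbb R^m$, in each of the $p$ columns.

(a) We have $\|\mathcal E'h\|_G^2=\mathbb E_G[h(u)h(u')]$. By Mehler's formula (Janson, 1997, Chapter 4), this quadratic form is diagonal with respect to the Hermite degree. In degree $k$ its operator is $\mathbb E(W\otimes I_p)^{\otimes k}$, which is self-adjoint because $W^T$ has the same law as $W$. The square of its norm is at most $\mathbb E\|WW'\|^k$, where $W'$ is an independent copy. It therefore suffices to show that $\|WW'\|\le1-c$ with probability tending to 1.

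Suppose that $|WW'x|>1-c$ for a unit vector $x\perp\mathbf 1$. We use the identity
$$|Wx|^2=|x|^2-b^{-2}\sum_{i<j}|\Pi_ix-\Pi_jx|^2,$$
first for $W'$ at $x$ and then for $W$ at $W'x$. It shows that $v=\Pi_1'x$ is moved by at most $3b\sqrt{2c}$ by each of $\Pi=\Pi_1^{-1}\Pi_2$ and $\Pi'=\Pi_2'(\Pi_1')^{-1}$.

These are independent uniform permutations. By Friedman (2008), the largest eigenvalue of $\Pi+\Pi^T+\Pi'+\Pi'^T$ on $\mathbf 1^\perp$ is at most $2\sqrt3+o_P(1)$. Hence
$$|v-\Pi v|^2+|v-\Pi'v|^2\ge4-2\sqrt3-o_P(1).$$
For small $c$, this is a contradiction with probability tending to 1.

(b) We first prove a two-dimensional bound. Let $x,x_1$ be independent standard normal, and let $x'=\beta x+\sqrt{1-\beta^2}\,x_1$ with $0\le\beta\le1$. Then
$$\big|\mathbb E f(x)g(x')e^{i\omega(x^2+x_1^2)}\big|\le(1+4\omega^2)^{-\beta^2/8}\|f\|\,\|g\|.\tag{6}$$
For $\beta=1$, this follows from the characteristic function of $x_1^2$. For $\beta<1$, transfer the bilinear form to $L^2(dx)$. Up to unimodular functions of $x$ and of $x'$, its kernel is a constant times
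$$\exp\{-\mathsf a(x^2+x'^2)+\mathsf b(1-2i\omega)xx'\},\qquad\mathsf a=\frac{1+\beta^2}{4(1-\beta^2)},\quad\mathsf b=\frac\beta{1-\beta^2}.$$
The product of this operator with its adjoint has a kernel of modulus $c_0\exp\{-\mathsf a_+(x+x')^2-\mathsf a_-(x-x')^2\}$. Here $c_0$ does not depend on $\omega$, and
$$\mathsf a_+=\frac{\mathsf a}2-\frac{\mathsf b^2}{8\mathsf a}\in\Big(0,\frac{\mathsf a}2\Big],\qquad\mathsf a_-=\frac{\mathsf a}2\Big(1+\frac{\mathsf b^2\omega^2}{\mathsf a^2}\Big).$$
This positive kernel has the eigenfunction $\exp(-2\sqrt{\mathsf a_+\mathsf a_-}\,x^2)$. By Schur's test, its norm is $c_0\sqrt\pi/(\sqrt{\mathsf a_+}+\sqrt{\mathsf a_-})$, which equals 1 at $\omega=0$. Since $\mathsf b/\mathsf a\ge2\beta$, the squared norm of the form is at most
$$\frac2{1+\sqrt{1+4\beta^2\omega^2}}\le(1+4\beta^2\omega^2)^{-1/4}\le(1+4\omega^2)^{-\beta^2/4}.$$
This proves (6).

Let $S=\widetilde Z^T\widetilde Z$, and fix the permutations. The vectors $u$ and $u'$ are the coordinates of $\widetilde Z$ on two subspaces of dimension $m-1$, in a space of dimension $n-2\ge2(m-1)$. The cosines $\beta_j$ of their principal angles are the singular values of $W$ on $\mathbf 1^\perp$. Each row of $W$ has at most $b$ nonzero entries, which sum to 1, so $\sum_j\beta_j^2\ge m/b-1$.

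Decompose the two subspaces along $m-1$ orthogonal planes, diagonalize the symmetric matrix $\theta$, and take the tensor product of the bounds (6). Averaging over the permutations, which preserve $S$, we obtain
$$\big|\mathbb E_G[(\mathcal E'h)^2e^{i\,\mathrm{tr}(\theta S)/\sqrt n}]\big|\le\|h\|_G^2\det(I+4\theta^2/n)^{-(m/b-1)/8}\le\|h\|_G^2\Psi(\theta).$$
We can take $\Psi(\theta)=(1+4\,\mathrm{tr}\,\theta^2/n_0)^{-cn_0}$ with a fixed large $n_0\le n$. The left side is also at most $\|\mathcal E'h\|_G^2$.

Fourier inversion now bounds the product of $\mathbb E_G[(\mathcal E'h)^2\mid S]$ and the density of $S/\sqrt n$ by the stated integral. For bounded continuous $h$, this product is continuous in $S$, so the bound holds at the value (3). The density there is bounded below. The bound extends to all $h\in L^2(\gamma_0)$ by (F2). Finally, $\mathcal E$ is a contraction under the conditional law. ∎

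### 6.5 Proofs for Section 3

**Proof of Theorem 3.1.** Let $\Lambda_0$ be the density of $N(0,V)$ on $\mathcal H$ with respect to $N(0,I)$. If $\eta\sim N(0,V)$, then $D^{1/2}\eta+(I-D)^{1/2}\xi\sim N(0,\Gamma)$. By the symmetry of the Mehler kernel, $\mathsf T\Lambda_0=\Lambda$. Fix a bounded continuous function $\lambda_0$ of finitely many coordinates indexed by $\mathcal H$, and put $\varepsilon_0=\mathbb E|\Lambda_0(\xi)-\lambda_0(\xi)|$. In Parts I and II, $\eta$ and $\xi$ are indexed by all $|\alpha|\ge2$.

**Part I: typical values of $y$.** Consider the chain started at 0. Up to $o_P(1)$, the statistic $\eta_\alpha$ equals $m^{-1/2}\sum_{k\le m-m^{1/3}}H_\alpha(d_k)$. By Lemma 6.2 and the martingale central limit theorem, these sums converge jointly to $N(0,V)$. This law has density $\Lambda_0$, because $V=I$ on even functions. By Lemma 6.1(a), the joint law of these sums and $y_m$ is within $o(1)$ of a product law in total variation. Thus the conditional law of $\eta$ given $y_m$ converges weakly to $N(0,V)$, in probability.

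Together with (4), this gives sets $\mathcal Y_m$ of $\mu_m$-probability arbitrarily close to 1 with the following properties. On these sets, $|y|$ and $\int\ell_y\log\ell_y\,\mathrm d\gamma_0$ are uniformly bounded. Also, for any sequence $y\in\mathcal Y_m$, the law of $\eta$ under $\ell_y\gamma_0$ converges to $N(0,V)$.

**Part II: approximation for fixed $y$.** Take such a sequence, and write $f_m=\ell_y$. The $f_m$ are uniformly integrable. Under $\gamma_0$, a Taylor expansion shows that $\eta$ converges to $\xi$ with all moments. Every subsequence has a further subsequence along which $(f_m,\eta)$ converges in law to a pair $(F,\xi)$. Then $\mathbb E[F\mid\xi]=\Lambda_0$.

Given $\varepsilon>0$, choose $A\ge1$ with $\int(f_m-A)_+\,\mathrm d\gamma_0\le\varepsilon$ for all $m$. Let $\Lambda_A=\mathbb E[F\wedge A\mid\xi]$, so that $\mathbb E|\Lambda_A-\Lambda_0|\le\varepsilon$. For $\varepsilon'\le\min(\varepsilon,1)$, choose a polynomial $G$ within $\varepsilon'$ of $\Lambda_A$ in $L^2$. Put
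$$h_m=f_m\wedge A-G(\eta).$$
This function is symmetric, and $\limsup\|h_m\|_G\le3A$.

The projection of $h_m$ onto polynomials of degree at most $k_0$ is a symmetric polynomial in $u_1,\dots,u_m$. Such a polynomial is a linear combination of products of at most $k_0$ power sums of degree at most $k_0$, and the power sums of degree one vanish. So the projection lies in the span of a fixed finite set of monomials in $\eta$.

The Gram matrix of these monomials converges to a nonsingular limit. Their inner products with $h_m$ converge to those of the corresponding monomials in $\xi$ with $\Lambda_A-G$. The norm of the projection is therefore at most $\varepsilon'+o(1)$. Lemma 6.5(a), with $k_0\to\infty$, gives $\limsup\|\mathcal E'h_m\|_G\le\varepsilon'$. By Lemma 6.5(b) and dominated convergence, $\limsup\mathbb E[|\mathcal Eh_m|\mid y]\le\varepsilon$ if $\varepsilon'$ is small enough in terms of $A$ and $\varepsilon$.

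The function $f_m-\lambda_0(\eta)-h_m$ has $L^1(\gamma_0)$ norm at most $3\varepsilon+\varepsilon_0+o(1)$. Apply (F2) and Lemma 6.4(b), and let $\varepsilon\to0$. Since the sequence and subsequence were arbitrary,
$$\limsup_m\ \sup_{y\in\mathcal Y_m}\mathbb E\big[\,|\mathcal E\ell_y-\mathsf T\lambda_0(\zeta)|\mid y\big]\le C\varepsilon_0 .\tag{7}$$

**Part III: conclusion.** By (1) and (2), $L=r(y)\,\mathcal E\ell_y$. By (F3), the product of $r$ and the density of $y$ is at most $C\mu_m$. By (F1), $\mathbb E[L;\,y\notin\mathcal Y_m]\le C\mu_m(\mathcal Y_m^c)$. Since $\mu_m\to\mu$ in $L^1$, we also have $\mathbb E|r(y)-c_m\mu(y)|\to0$. Integrating (7), and letting the probability of $\mathcal Y_m^c$ be arbitrarily small, we obtain
$$\limsup_m\mathbb E\big|L-c_m\mu(y)\,\mathsf T\lambda_0(\zeta)\big|\le C\varepsilon_0 .$$
Moreover, $\mathbb E|\mathsf T\lambda_0(\xi)-\Lambda(\xi)|\le\varepsilon_0$. Apply Lemma 6.4(a) to $\Phi=|\mu(y)\mathsf T\lambda_0(\zeta)-g(y)\lambda(\zeta)|$, use the triangle inequality, and let $\varepsilon_0\to0$. ∎

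**Proof of Corollary 3.2.** Lemma 6.4(a) gives $c_m\mathbb E_{\mathrm{CR}}[g(y)\mid X]\to1$. This yields the acceptance probability, and shows that the likelihood ratio of $\mathrm{RR}_g$ to CR is $\{1+o_P(1)\}c_mg(y)$. Theorem 3.1 with $\lambda=1$ gives the limit. Moving the integral over $y$ inside the absolute value gives the inequality.

For contiguity, take $\lambda\ge0$ as in Theorem 3.1 with $\mathbb E|\lambda-\Lambda|\le\varepsilon$. Then
$$\mathrm{PSR}(\mathcal A_n\mid X)\le(\sup\lambda)\,\mathrm{RR}_\mu(\mathcal A_n\mid X)+\varepsilon+o_P(1).$$
In the other direction, the inequality $1\le\lambda/c+(1-\lambda/c)_+$ and Lemma 6.4(a) give, for every $c>0$,
$$\mathrm{RR}_\mu(\mathcal A_n\mid X)\le\{\mathrm{PSR}(\mathcal A_n\mid X)+2\varepsilon\}/c+P(\Lambda<c)+o_P(1).$$
Let $\varepsilon\to0$ and then $c\to0$. ∎

**Proof of Theorem 3.3.** In this proof, constants depend only on $q$. Theorem 1.1 of Devroye et al. (2018), applied to finite sets of coordinates and passed to the limit, gives
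$$\frac1{100}\le\frac{\tau}{\min(1,\|\Gamma-I\|_{HS})}\le\frac32 .$$
Let $\mathcal S_l$ be the closed span of radial functions times spherical harmonics of degree $l$. The operators $R$ and $D$ preserve these spaces. We have $R=0$ for even $l$. Also $D\le b^{-2}$ on $\mathcal H$, and $D\le b^{1-l}$ on $\mathcal S_l$.

**Part I: degree one.** Let $d\sim\gamma$, with coordinates $d^j$, and put $h_j=p\,\hat d^j/\mathbb E|d|-d^j$. For $f\in\mathcal S_1\cap\mathcal H$, set
$$f_0=f-\sum_j\langle f,h_j\rangle d^j .$$
The average of $f_0$ over $|d|$ vanishes in every direction. Hence $\langle s_y,f_0\rangle=0$ for all $y$, and $\Delta_{f_0}=f_0$. By Lemma 6.2,
$$\langle f,Vf\rangle=\langle f_0,Vf_0\rangle=\|f_0\|^2=\|f\|^2+\sum_j\langle f,h_j\rangle^2 .$$
On this space, $\Gamma-I$ therefore has exactly $p$ nonzero eigenvalues, each equal to $\|D^{1/2}h_1\|^2$.

Since $\mathrm{Var}|d|\le1$, we have $\|h_1\|^2=p/(\mathbb E|d|)^2-1\le C/p$. The cubic Hermite polynomial $(|d|^2-p-2)d^1$ has squared norm $2(p+2)$ and inner product $-1$ with $h_1$. Thus
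$$\frac1{2(p+2)b^2}\le\|D^{1/2}h_1\|^2\le\frac C{pb^2}.$$
This proves the lower bound on $\tau$, and the upper bound for this block.

If $p=1$, there is no other block. For standard normal variables with correlation $1/b$, the product of their signs has mean $(2/\pi)\arcsin(1/b)$. By Mehler's formula, $1+\|D^{1/2}h_1\|^2=b\arcsin(1/b)$.

**Part II: odd degrees $l\ge3$.** Since $\|\Gamma-I\|_{HS}\le b^{-2}\|R\|_{HS}$ for each $p$, we may assume that $p$ is large. Let $P_l$ be the Gegenbauer polynomial of the sphere in $\mathbb R^p$, with $P_l(1)=1$. For $|x|\le1$,
$$|P_l(x)|\le|x|,\qquad|P_l(x)|\le l\{|x|^3+|x|/(p-1)\}.\tag{8}$$
For the first bound, $P_l(x)/x$ is a Jacobi polynomial in $2x^2-1$ with parameters $((p-3)/2,1/2)$. For $p\ge4$, its modulus is largest at $x=1$ (Szegő, 1975, Theorems 4.1 and 7.32.1). For the second, use Laplace's formula $P_l(x)=\mathbb E(x+i\sqrt{1-x^2}\,\omega)^l$, where $\omega$ is a coordinate of a uniform unit vector in $\mathbb R^{p-1}$. Since $|\cos l\vartheta|\le l|\cos\vartheta|$ for odd $l$, the real part of the integrand is at most $l|x|(x^2+\omega^2)$ in modulus.

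Let $s_y^{(l)}$ be the component of $s_y$ in $\mathcal S_l$. By the Funk–Hecke formula, $\mathbb E_ys^{(l)}_{y_j}=\beta_j(|y|)s_y^{(l)}$, where
$$\beta_0=1,\qquad\beta_{j+1}(|y|)=\mathbb E_y[P_l(\hat y^T\hat y_1)\beta_j(|y_1|)].$$
We claim that $F(x)=2x/\delta_0+2+4/\delta_0$ satisfies
$$\mathbb E_y[\,|\hat y^T\hat y_1|\,F(|y_1|)]\le F(|y|)-1 .\tag{9}$$
Note that $(\hat y^T\hat y_1)|y_1|=|y|+d_\parallel$. There is $x_0$, depending only on $q$, such that $\mathbb E\big||y|+d_\parallel\big|\le|y|-\delta_0/2$ for $|y|\ge x_0$. This gives (9) in that range. For $|y|\le x_0$ and large $p$, we have $\mathbb E_y|\hat y^T\hat y_1|\le1/2$ and $\mathbb E\big||y|+d_\parallel\big|\le|y|+1$, which again give (9). By (8) and (9), $\sum_j|\beta_j(|y|)|\le F(|y|)$.

Applying the Funk–Hecke formula once more, the component of $K(d,\cdot)$ in $\mathcal S_l$ is $k_l(d)s_d^{(l)}$, where
$$|k_l(d)|\le2\int F(|y+d|)\,|P_l(x)|\,\mu(y)\,dy,\qquad x=\frac{\hat d^T(y+d)}{|y+d|}.\tag{10}$$

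We need two bounds for $y\sim\mu$. First, stationarity of $|y|^4$ gives $4\delta_0\mathbb E|y|^3\le(2p+8)\mathbb E|y|^2+6p^2$, so $\mathbb E|y|^3\le Cp^3$.

Second, $P(|y|<p/50)\le Ce^{-cp}$. To see this, start the chain in stationarity. Construct $d_k$ from an independent standard normal vector $g_k$ by resampling the sign of its component along $y_{k-1}$. Then
$$\Big|y_j-y_0-\sum_{k\le j}g_k\Big|\le2\sum_{k\le j}|g_k^T\hat y_{k-1}|,$$
and the terms on the right are i.i.d. half-normal. Take $j=\lfloor p/100\rfloor$. Outside an event of probability $Ce^{-cp}$, the right side is at most $p/50$, while $|y_0+\sum_kg_k|\ge p/25$ by Anderson's inequality and the chi-square tail bound.

Now let $y\sim\mu$ and $d\sim\gamma$ be independent. We have $|x|\le\min(1,|\hat y^T\hat d|+2|d|/|y|)$. By the second bound, $\mathbb E|x|^{18}\le Cp^{-9}$. Combining (8), (10), the first bound and Hölder's inequality,
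$$\mathbb Ek_l(d)^2\le Cl^2\,\mathbb E\big[(1+|y|+|d|)^2(x^6+x^2/p^2)\big]\le Cl^2/p .$$
Since $\|s_d^{(l)}\|\le1$, these degrees contribute at most $Cp^{-1}\sum_{l\ge3}l^2b^{2-2l}\le Cb^{-4}/p$ to $\|\Gamma-I\|_{HS}^2$. Together with Part I, this proves the upper bound. ∎
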